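# Tight Bounds for Path Induction on Staged Allocation Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Path induction evaluates an adaptive experiment by counting the paths to its terminal states. We determine the worst-case cost of this count for deterministic $k$-stage procedures with sample size $n$ and a fixed number $a\ge2$ of Bernoulli arms, where $2\le k\le n/(20a)$. The lower bounds hold for *path circuits*: subtraction-free computations that remain correct when each outcome of each observation, and each end-of-stage state, has its own weight. These include path induction and backward induction, with any intermediate states.

For two arms the cost is $\Theta(n^4)$ with fixed stage sizes, and $\Theta(kn^5)$ with $k\ge4$ stages of arbitrary size. Thus two algorithms of Hardwick and Stout are optimal in this class. For three stages of arbitrary size the cost is $\Theta(n^{9/2})$, so the $\Theta(n^4)$ that they state is unattainable by path circuits. For $a\ge3$ we give algorithms and lower bounds that agree up to logarithmic factors. With three arms, the exponents for three or more fixed stages, three arbitrary stages, and four or more arbitrary stages are $19/3$, $7$ and $15/2$. Finally, if cancellation is allowed, then $O(k^{1/3}n^{11/3}\log n)$ exact complex operations suffice for two arms with fixed stage sizes.

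**Keywords:** adaptive allocation, few-stage design, path counting, backward induction, monotone circuit, lower bound

**AMS Classifications:** 62L05, 68Q17, 68Q25, 90C39

## 1 Introduction

A staged allocation procedure takes its observations in batches, and uses the results so far to decide how the next batch is divided among the arms. A clinical trial, for instance, might begin with equal groups on two treatments and revise the allocation at two interim analyses. Before such a trial is run, one wants its error probabilities and expected losses at many parameter values.

Hardwick and Stout [6] developed *path induction* for this purpose. An initialization phase counts the paths to each terminal state, after which every evaluation is a sum over terminal states. Initialization is therefore the expensive step. For two Bernoulli arms they reduced its cost by treating the arms differently. Each state at the start of a stage is expanded by itself through its observations on arm 1. The observations on arm 2 are then made one at a time, on intermediate states shared by many starting states.

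This is one of many ways to share work. One could choose other intermediate states, reorder observations, merge stages, or work from both ends of the experiment. We ask how much all such rearrangements can save. They are captured by the *path circuits* defined in Section 2. For $2\le k\le n/(20a)$, the worst-case size of the smallest path circuit is as follows.

| Procedure | Two arms, as stated in [6] | Two arms, proved here | $a$ arms, proved here |
|---|---|---|---|
| $k=2$ | $n^4$ | $n^4$ | $n^{2a}$ |
| $k\ge3$, fixed sizes | $n^4$ | $n^4$ | $n^{2a+(a-2)^2/(2a-3)}$ |
| $k=3$, arbitrary sizes | $n^4$ | $n^{9/2}$ | $n^{(5a-1)/2}$ |
| $k\ge4$, arbitrary sizes | $kn^5$ | $kn^5$ | $kn^{5a/2}$ |

The entries from [6] are running times of particular algorithms. Each of ours is both the running time of an algorithm and a lower bound for all path circuits. The bounds agree within a factor $O(\log^{a-2}n)$, which is a constant for two arms.

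The third row corrects Theorem 5.2 of [6]. The three-stage method described there can take $\Theta(n^5)$ time. It can be accelerated to $O(n^{9/2})$, and no path circuit does better. The second row also has an unexpected consequence. Fully sequential procedures on the usual states cost $O(n^{2a})$. With three or more arms, a procedure with just three stages of fixed size can therefore cost more than any of them.

Related work treats the optimization of few-stage designs [7] and fully sequential allocation with three arms [5], and path coefficients continue to be used for exact analyses of adaptive trials [1]. We know of no earlier lower bound for staged path counting beyond the number of states.

Monotone circuits are a standard model for dynamic programming, and our use of parse trees follows Jerrum and Snir [8]; see Jukna [9] for a survey. Dividing a total demand by a bound on congestion is familiar from network theory [10]. The additional step here is to show that the relevant gates of any path circuit must act as intermediate states of the experiment. A uniform prior then bounds the work that one gate can do.

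Section 2 gives the algorithm and the lower-bound method. They are applied to fixed stage sizes in Section 3 and to arbitrary stage sizes in Section 4. Section 5 considers more outcomes, and computations with cancellation.

Throughout, $a\ge2$ is fixed, implied constants may depend on $a$, and $n$ is large. An arithmetic operation or a lookup of an allocation takes unit time. Space bounds exclude the description of the procedure.

## 2 General Case

A *state* is a pair $\sigma=(m,s)$ of vectors in $\mathbb N^a$, where $\mathbb N=\{0,1,\dots\}$. It records $m_i$ observations and $s_i$ successes on arm $i$. Its *level* is $|m|=\sum_i m_i$. Vector inequalities are coordinatewise, and $e_i$ is the $i$th unit vector.

Let $S^j$ be the set of states reachable at the end of stage $j$, with $S^0=\{(0,0)\}$. A *$k$-stage procedure* gives each $\sigma=(m,s)\in S^j$, $j<k$, a nonzero allocation $t^j(\sigma)\in\mathbb N^a$. We call $N=m+t^j(\sigma)$ its *target*. Its successors are the states $(N,s+y)$ with $0\le y\le t^j(\sigma)$. All states in $S^k$ have level $n$. The stage sizes are *fixed* if $|t^j(\sigma)|$ depends only on $j$.

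### 2.1 Path Circuits

A *history* is a complete run of the experiment. It determines states $\sigma_1,\dots,\sigma_k$ and an outcome $\omega(i,l)\in\{0,1\}$ for the $l$th observation on arm $i$, whenever that observation is made. Define

$$F=\sum_{\text{histories}}\ \prod_{j=1}^k z_{j,\sigma_j}\prod_{(i,l)\text{ observed}}x_{i,l,\omega(i,l)}. \tag{1}$$

Set $z_{j,\sigma}=1$ for $j<k$. If all $x$ variables equal 1, the coefficient of $z_{k,\tau}$ is the number of paths to $\tau$. If instead $x_{i,l,1}=p_i$, $x_{i,l,0}=1-p_i$, and $z_{k,\tau}$ is the value of a criterion at $\tau$, then $F$ is the expected value of that criterion. Other substitutions allow success probabilities that drift, or a state-dependent chance of abandoning the trial.

A *path circuit* is an acyclic circuit of two-input sum and product gates that computes the polynomial $F$. Each input is either a $z$ variable or **any** polynomial in the $x$ variables with nonnegative coefficients. Inputs are free, and the circuit may be tailored to the procedure. The *cost* of a procedure is the least number of gates in a path circuit for it.

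The path induction and backward induction algorithms for staged allocation in [6] give path circuits of size proportional to their operation counts. Replace each binomial coefficient or transition probability by the sum of the monomials of the outcome strings it represents, and multiply by $z_{j,\sigma}$ at each end-of-stage state.

### 2.2 An Algorithm for One Stage

Fix a target $N$. An intermediate state $(t,s)$ records the vector $t$ of observations still *pending* and the successes $s$ so far. Figure 1 uses these states to turn the path counts $P$ on $S^j$ into those on $S^{j+1}$. Its parameters are an integer $B\ge1$ and a *schedule* of integers $\beta$, the last of which exceeds every pending count.

```
for each target N of a state in S^j
    start with P' empty            {absent entries are 0}
    for each (m,s) in S^j with target N        {private step}
        t = N - m
        δ = (0, t_2 mod B, ..., t_a mod B)
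        for all y with 0 ≤ y ≤ δ
            P'(t-δ, s+y) += P(m,s) · Π_i binomial(δ_i, y_i)
    for each β in the schedule                 {shared step}
        for i = 1 to a                         {one pass}
            for l = n downto 1, skipping multiples of β
                for each t in use with t_i = l
                    for all s
                        P'(t-e_i, s)     += P'(t,s)
                        P'(t-e_i, s+e_i) += P'(t,s)
                    discard P'(t,·)
    for all s, P_new(N,s) = P'(0,s)
```

**Figure 1: Path Counts for One Stage**

Every step replaces some partial histories by all of their extensions through certain pending observations. At the end nothing is pending, so the counts are correct. The replacement described in Section 2.1 turns the algorithm into a path circuit. In the shared step, the multipliers are $x_{i,N_i-t_i+1,0}$ and $x_{i,N_i-t_i+1,1}$.

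Sort the states into buckets by target. Store $P'$ as a table indexed by $t$, with an array of $O(n^a)$ entries attached to each $t$ in use. A stage then takes time

$$O\big(|S^j|B^{a-1}+n^aU\big), \tag{2}$$

where $U$ is the number of pending vectors used in a pass, summed over all passes and targets. As in a baby-step giant-step method, increasing $B$ raises the first term and lowers the second.

### 2.3 A Lower Bound

Draw $p$ uniformly from $[0,1]$, and then make independent trials with success probability $p$. Let $\pi(r,d,u,g)$ be the probability of $u$ successes in the first $r$ trials and $g$ successes in the next $d$. By the beta integral, the number of successes in any $r$ specified trials is uniform on $\{0,\dots,r\}$.

For vector arguments, let $\pi$ be the product of these probabilities over the arms, and put $V(r)=\prod_i(r_i+1)$. Both for one arm and for several,

$$\pi(r,d,u,g)\le\frac1{V(r+d)},\qquad \sum_u\pi(r,d,u,g)\le\frac1{V(d)}. \tag{3}$$

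The lower bound uses three notions.

- A *test set* $Q$ is a set of pairs $(j,\sigma)$, with $1\le j<k$ and $\sigma\in S^j$, such that every state occurring in $Q$ has level less than $|N|$ for every target $N$ of a member of $Q$. Write $Q_j=\{\sigma:(j,\sigma)\in Q\}$.
- A *potential* is a coordinatewise nondecreasing function $G:\mathbb N^a\to[0,\infty)$ with $G(0)=0$.
- A *link* is a tuple $\lambda=(j,N,w,d,u,g)$ with $1\le j<k$ and with its five vectors in $\{0,\dots,n\}^a$.

A link describes a move toward the target $N$. The move begins with $u$ successes and $w$ observations pending, and makes $d$ observations, of which $g$ succeed. For $\sigma=(m,s)$, put $r=N-m-w$ and

$$h_\lambda(\sigma)=\pi(r,d,u-s,g)\,\big(G(r+d)-G(r)\big)$$

if $r\ge0$, and $h_\lambda(\sigma)=0$ otherwise. The *load* of $\lambda$ is the sum of $h_\lambda(\sigma)$ over those $\sigma\in Q_j$ whose target is $N$.

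**Theorem 2.1** *Let $Q$ be a test set and $G$ a potential. If every link has load at most $\Lambda$, where $\Lambda>0$, then the procedure has cost at least*

$$\frac1{6\Lambda}\sum_{(j,\sigma)\in Q}G\big(t^j(\sigma)\big).$$

**Proof:** Fix a path circuit. A *parse tree* is obtained by unfolding it from the output, keeping one child of each sum gate and both children of each product gate, and choosing a monomial at each input reached. Nothing cancels, so the product of the leaves is the monomial of a history. Every history has a parse tree.

A *marked tree* is a parse tree together with an index $j$ such that $(j,\sigma_j)\in Q$. Call $\sigma_j$ its *source* and $\sigma_{j+1}$ its *destination*. Each of $z_{j,\sigma_j}$ and $z_{j+1,\sigma_{j+1}}$ labels exactly one leaf. The *walk* of the marked tree is the path from the first of these leaves to the second.

Each edge of the walk defines a *cut*, consisting of the circuit node at its lower end and the direction, up or down, in which it is traversed. Deleting the edge leaves a *source part* and a *destination part*. Subtrees rooted at the same circuit node are interchangeable. Hence, if two marked trees have a cut in common, the source part of either can be *joined* to the destination part of the other to give a parse tree.

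*Step 1: a cut determines the stage and the target.* Suppose that marked trees with indices $j<j'$ share a cut. Join the destination part of the first to the source part of the second. The resulting history reaches the first destination at stage $j+1$ and the second source at stage $j'\ge j+1$. Since $Q$ is a test set, the latter has smaller level, which is impossible.

So the cut determines $j$, and joins are again marked trees with this index. In a join, the target of the source must be the observation vector of the destination. Thus the cut also determines the target $N$.

*Step 2: a cut determines an intermediate state.* Let $D_i$ be the set of positions $l\le N_i$ for which a variable $x_{i,l,\cdot}$ occurs in the destination part. In every join, each position $l\le N_i$ occurs exactly once. Therefore $D_i$ depends only on the cut.

Let $\mu_i$ be the largest value of $m_i$ among the sources of all marked trees having this cut. Define

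$$W_i=\{l\in D_i:l>\mu_i\},\qquad w_i=|W_i|.$$

Let $u_i$ be the number of successes on arm $i$ in the destination state, minus the number at positions in $W_i$. This number can be read from the destination part.

In fact $u_i$ depends only on the cut. Fix a source part whose source $(m^*,s^*)$ has $m_i^*=\mu_i$, and join it to any destination part. In the joined history, $u_i$ equals $s_i^*$ plus the number of successes at positions in $(\mu_i,N_i]\setminus W_i$. All of these positions occur in the fixed source part, which proves the claim.

Consequently, every marked tree with this cut and with source $(m,s)$ has the following property:

> $(*)$ For each $i$, we have $W_i\subseteq(m_i,N_i]$. The set $(m_i,N_i]\setminus W_i$ has $r_i=N_i-m_i-w_i$ positions, and exactly $u_i-s_i$ of them are successes.

At the first cut of a walk, the source part is necessarily the single leaf $z_{j,\sigma}$. Hence $W_i=(m_i,N_i]$ and $r=0$. At the last cut the destination part is a single $z$ leaf, so $W_i$ is empty and $r=t^j(\sigma)$.

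*Step 3: consecutive cuts determine a link.* Suppose that $\kappa'$ immediately follows $\kappa$ on some walk. The destination part shrinks, so $D_i(\kappa')\subseteq D_i(\kappa)$.

Any source part at $\kappa$ can be joined to this tree's destination part at $\kappa$, and the new walk still contains $\kappa'$. Every source at $\kappa$ is therefore a source at $\kappa'$. It follows that $\mu_i(\kappa')\ge\mu_i(\kappa)$, and so $W_i(\kappa')\subseteq W_i(\kappa)$.

Assign to $(\kappa,\kappa')$ the link with their common $j$ and $N$ and with

$$w=w(\kappa),\quad d=w(\kappa)-w(\kappa'),\quad u=u(\kappa),\quad g=u(\kappa')-u(\kappa).$$

By $(*)$, whenever this pair occurs, the $d_i$ positions of $W_i(\kappa)\setminus W_i(\kappa')$ contain exactly $g_i$ successes.

Consecutive edges meet at a gate, and use two of its three connections: its two inputs and its output. The gate and this ordered choice determine both cuts. A circuit with $C$ gates thus has at most $6C$ pairs of consecutive cuts.

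*Step 4: averaging.* Fix $(j,\sigma)\in Q$, with $\sigma=(m,s)$. For each possible list of outcomes of the next stage, choose a history through $\sigma$ with those outcomes, and a parse tree for it, marked with $j$. Now draw the outcomes using independent uniform success probabilities on the arms.

Along the resulting walk, the increments $G(r+d)-G(r)$ sum to $G(t^j(\sigma))$. No pair of cuts occurs twice, because the circuit is acyclic.

Consider a pair that can occur on this random walk. Its link has index $j$ and the target of $\sigma$. For the pair to occur, two specified disjoint sets of positions on each arm $i$, of sizes $r_i$ and $d_i$, must contain $u_i-s_i$ and $g_i$ successes. By exchangeability this has probability $\pi(r,d,u-s,g)$. The expected contribution of the pair is therefore at most $h_\lambda(\sigma)$.

Take expectations and sum over $Q$. Each pair contributes at most the load of its link, so $\sum_Q G(t^j(\sigma))\le6C\Lambda$. □

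### 2.4 Scattered Targets

Loads are small when nearby states seldom have the same target. This can be arranged by choosing the targets at random. The choice is made once, and the resulting procedure is deterministic.

**Theorem 2.2** *Suppose that a procedure is built by giving the members of a set $Q$ independent uniform targets from a set of $H=\Omega(n)$ vectors. Suppose that $Q$ is nonrandom and is a test set for every draw, and that every coordinate of every allocation made at a member of $Q$ is at least $H^{1/a}$. Then, with probability tending to 1:*

1. *The cost is $\Omega\big(|Q|\,H^{1/2}/\log^{a-2}n\big)$.*
2. *If $a\ge3$ and all states in $Q$ have the same level, the cost is $\Omega\big(|Q|\,H^{(a-1)/(2a-3)}/\log^{a-2}n\big)$.*

**Proof:** Fix a link whose $N$ is one of the $H$ targets, since other links have load zero. Its load is $X=\sum_{\sigma\in Q_j}h(\sigma)\xi_\sigma$, where $h=h_\lambda$ and the $\xi_\sigma$ are independent indicators with mean $1/H$.

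Our potentials will satisfy $G\le V$, so $0\le h\le1$ by (3). Put $M_1=H^{-1}\sum h(\sigma)$ and $M_2=H^{-1}\sum h(\sigma)^2$. For $\theta>0$ we have $e^{\theta h}\le1+\theta h+e^\theta h^2$. Markov's inequality then gives a bound of Bennett's type [2]:

$$\Pr(X\ge M_1+y)\le\exp\big(e^\theta M_2-\theta y\big). \tag{4}$$

There are at most $(n+1)^{5a+1}$ links. Also, fixing $r$ fixes $m$, so (3) gives

$$\sum_s h(m,s)\le\frac{G(r+d)-G(r)}{V(d)}. \tag{5}$$

We will use the elementary inequality $|d|\le V(d)$.

*Two arms.* Take $T=H^{1/2}$ and $G(r)=\min(r_1+r_2,T)$. Then $h$ vanishes unless $r_1,r_2<T$, and the right side of (5) is at most 1. Hence $M_1\le(T+1)^2/H\le4$.

By symmetry, assume $d_1\ge d_2$. By (3),

$$h\le\frac{2d_1}{V(r+d)}\le\frac2{r_2+1}.$$

Together with (5), this gives

$$M_2\le\frac1H\sum_{0\le r_1,r_2<T}\frac2{r_2+1}=O\Big(\frac{\log T}{T}\Big)=O(n^{-1/2}\log n).$$

Apply (4) with $\theta=\frac13\ln n$ and $y=36$. The load exceeds 40 with probability at most $2n^{-12}$. There are at most $(n+1)^{11}$ links, so with probability tending to 1 all loads are at most 40. Every allocation in $Q$ has potential $T$, and Theorem 2.1 applies.

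*Three or more arms.* Take $G(r)=\min(V(r),T)-1$, where $2\le T\le H$ will be chosen below. Every allocation in $Q$ has potential $T-1$. Write $\Delta_i(r)=G(r+e_i)-G(r)$. This vanishes unless $V(r)<T$, and in that case it is at most $T/(r_i+1)$.

For part 1, let $\Gamma=\max_i\sum_{r\in\mathbb N^a}\Delta_i(r)$. In part 2 all relevant vectors $r=N-m-w$ have the same sum, and we let $\Gamma=\max_{i,R}\sum_{|r|=R}\Delta_i(r)$. In either case, split the increment in (5) along one fixed path of $|d|$ unit steps from $0$ to $d$. Summing over $r$ yields

$$M_2\le M_1\le\frac{|d|\,\Gamma}{H\,V(d)}\le\frac\Gamma H. \tag{6}$$

To estimate $\Gamma$, note that for $Y\ge1$ at most $Y(1+\ln Y)^{\ell-1}$ ordered $\ell$-tuples of positive integers have product at most $Y$. This follows by summing $Y/(y_1\cdots y_{\ell-1})$ over the first $\ell-1$ entries.

For part 1, the increments along a line in direction $i$ sum to at most $T$. They all vanish unless $\prod_{l\ne i}(r_l+1)<T$. Thus $\Gamma\le T^2(1+\ln T)^{a-2}$. Take $T=H^{1/2}$.

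For part 2, put $\alpha=(a-2)/(a-1)>0$, and fix $i$, $R$ and $y=r_i+1<T$. If $\Delta_i(r)\ne0$, the other $a-1$ numbers $r_l+1$ have a prescribed sum and a product below $T/y$. Delete a largest one. The remaining $a-2$ numbers have product at most $(T/y)^\alpha$, and together with the deleted position they determine $r$. Hence

$$\Gamma\le(a-1)(1+\ln T)^{a-3}\sum_{y\ge1}(T/y)^{1+\alpha}=O\big(T^{1+\alpha}\log^{a-3}T\big).$$

Take $T=H^{1/(1+\alpha)}=H^{(a-1)/(2a-3)}$.

Since $H\le(n+1)^a$, in both parts (6) gives $M_1=O(\log^{a-2}n)$. Apply (4) with $\theta=1$ and $y=3M_1+(5a+2)\ln(n+1)$. With probability tending to 1, all loads are $O(\log^{a-2}n)$. Theorem 2.1 completes the proof. □

In the constructions of Sections 3 and 4, we assume $k\le n/(20a)$ and set

$$b=2\lfloor n/(20a)\rfloor.$$

Thus $b$ is even, $b=\Theta(n)$, $k\le b$, and $10ab\le n$.

## 3 Fixed Stage Sizes

When a stage has fixed length, its allocation vectors lie on a hyperplane. Rounding them to successively coarser grids keeps them near that hyperplane and limits the number of pending vectors. For two arms this gives the same time as Theorem 5.1 of [6]. For more arms it gives a fractional exponent.

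**Theorem 3.1** *For a deterministic $k$-stage procedure with $a$ Bernoulli arms and fixed stage sizes, path induction can be initialized using*

| | Time | Space |
|---|---|---|
| $k=2$ | $O(n^{2a})$ | $O(n^{2a-1})$ |
| $k\ge3$ | $O\big(n^{2a+(a-2)^2/(2a-3)}\big)$ | $O(n^{2a-1})$ |

*and the cost satisfies the same bounds as the time. Conversely, for $2\le k\le n/(20a)$, some such procedure has cost $\Omega(n^{2a})$. If also $k\ge3$, some such procedure has cost*

$$\Omega\big(n^{2a+(a-2)^2/(2a-3)}/\log^{a-2}n\big).$$

*In particular, the worst-case cost for two arms is $\Theta(n^4)$ in this range of $k$.*

**Proof:** Put

$$\gamma=\frac{(a-1)^2}{2a-3}=1+\frac{(a-2)^2}{2a-3},$$

so that $1\le\gamma\le a-1$.

*Upper bounds.* For $k=2$ there are $O(n^a)$ nonterminal states, each with $O(n^a)$ successors, and direct propagation suffices.

In general, process a stage of length $L$ by Figure 1 with $B=\lceil L^{(a-1)/(2a-3)}\rceil\le L$. Use the schedule $B,2B,4B,\dots$, ending with the first value above $L$.

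Consider a pass with parameter $\beta$. No pending count has fallen below its original value rounded down to a multiple of $\beta$. Hence $L-a\beta<|t|\le L$. If $\beta=B$, coordinates $2,\dots,a$ are multiples of $B$. Otherwise, all coordinates except the one being processed are multiples of $\beta/2$. Since $\beta\le2L$, the number of pending vectors in the pass is at most

$$a\beta\,(2L/\beta+1)^{a-1}=O(L^{a-1}\beta^{2-a}).$$

The sum over the schedule is $O(L^{a-1}B^{2-a})=O(L^\gamma)$. Indeed, it is geometric for $a\ge3$ and has two terms for $a=2$.

There are $O(n^{a-1})$ targets and $O(n^{2a-1})$ starting states, and $B^{a-1}=O(L^\gamma)$. By (2), the stage takes $O(n^{2a-1}L^\gamma)$ time. The stage lengths sum to $n$, so the total is $O(n^{2a-1+\gamma})$. The counts at the ends of a stage occupy $O(n^{2a-1})$ space. The work for one target occupies $O(n^{a+\gamma})$ space, which is no larger.

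*First lower bound.* Take $b$ observations on each arm in stage 1, and let $s$ be the vector of successes. Give stage 2 length $n-ab-(k-2)$. Allocate

$$t_i=2b+s_i-s_a\qquad(i<a),$$

and put the remainder on arm $a$. Every $t_i$ is at least $b$. Each later stage takes one observation on arm 1.

Use $Q=\{1\}\times S^1$ and $G=V-1$. For a given link, all states in $Q$ have the same $r$, and we may assume $r\ge0$. Among states with the same target, any single coordinate $s_i$ determines $s$. Apply the second inequality of (3) to arm $i$ and the first to the other arms. For every $i$, the sum over these states satisfies

$$\sum\pi(r,d,u-s,g)\le\frac1{d_i+1}\prod_{l\ne i}\frac1{r_l+d_l+1}.$$

On the other hand,

$$G(r+d)-G(r)\le\sum_i d_i\prod_{l\ne i}(r_l+d_l+1).$$

Every load is therefore at most $a$. There are $(b+1)^a$ states in $Q$, each with $G(t)\ge b^a$. By Theorem 2.1 the cost is at least $b^{2a}/(6a)$. This also proves the second lower bound when $a=2$.

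*Second lower bound, $a\ge3$.* Begin with $b$ observations on each arm, yielding successes $y$. In stage 2, allocate $2b+y_i$ to each arm $i<a$, and $2b+\sum_{i<a}(b-y_i)$ to arm $a$. This stage always ends at level $(4a-1)b$.

Let $Q_2$ consist of the states at that level with

$$3b\le m_i\le4b\quad(i<a),\qquad b\le s_i\le2b\quad(i\le a).$$

All $(b+1)^{2a-1}$ of them are reachable: take $y_i=m_i-3b$ for $i<a$ and $y_a=0$, followed by $s_i-y_i$ successes on arm $i$. They satisfy $m_a\le(a+2)b$.

Give these states independent uniform targets from

$$\{N:\ |N|=n-k+3,\quad 6b<N_i\le7b\text{ for }i<a\}.$$

Other states reach level $n-k+3$ by sampling arm 1. Each later stage takes one observation on arm 1.

Here $H=b^{a-1}$ and $N_a\ge(3a+6)b$, so all allocations at $Q=\{2\}\times Q_2$ have coordinates at least $b$. Part 2 of Theorem 2.2 gives cost $\Omega(b^{2a-1+\gamma}/\log^{a-2}n)$. □

## 4 Arbitrary Stage Sizes

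With arbitrary stage sizes, two stages suffice to reach $\Theta(n^{2a})$ states. A middle stage can have $\Theta(n^a)$ targets. The last stage has only $O(n^{a-1})$, because it must end at level $n$. This difference separates three stages from four.

It does not make three stages as inexpensive as two. In the proof of Theorem 5.2 of [6], the last stage adds the arm 1 outcomes of every state in $S^2$ to the shared counts. There can be $\Theta(n^4)$ such states, each with $\Theta(n)$ outcomes, so this step can take $\Theta(n^5)$ time. The remedy is to expand each state privately through only about $\sqrt n$ observations.

**Theorem 4.1** *For a deterministic $k$-stage procedure with $a$ Bernoulli arms and arbitrary stage sizes, path induction can be initialized using*

| | Time | Space |
|---|---|---|
| $k=3$ | $O(n^{(5a-1)/2})$ | $O(n^{2a})$ |
| $k\ge4$ | $O(kn^{5a/2})$ | $O(n^{2a})$ |

*and the cost satisfies the same bounds as the time. Conversely, there are such procedures with*

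| | Cost |
|---|---|
| $k=3$ | $\Omega\big(n^{(5a-1)/2}/\log^{a-2}n\big)$ |
| $4\le k\le n/(20a)$ | $\Omega\big(kn^{5a/2}/\log^{a-2}n\big)$ |

*In particular, the worst-case costs for two arms in these two cases are $\Theta(n^{9/2})$ and $\Theta(kn^5)$.*

**Proof:** *Upper bounds.* Use Figure 1 with $1\le B\le n$ and the one-term schedule $\beta=n+1$. During the pass for arm $i$, earlier coordinates of $t$ are zero and later coordinates are multiples of $B$. At most $(n+1)(n/B+1)^{a-1}$ pending vectors occur. By (2), a stage with $\nu$ targets takes time

$$O\big(n^{2a}(B^{a-1}+\nu/B^{a-1})\big).$$

Always $\nu=O(n^a)$, and the choice $B=\lceil n^{a/(2a-2)}\rceil$ gives $O(n^{5a/2})$ per stage.

For the last stage $\nu=O(n^{a-1})$, and $B=\lceil\sqrt n\,\rceil$ gives $O(n^{(5a-1)/2})$. The first two stages take $O(n^{2a})$ time by direct propagation, which settles $k=3$. Since targets are processed one at a time, $O(n^{2a})$ space suffices.

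*Lower bounds.* Both constructions begin in the same way. Stage 1 takes $b$ observations on each arm, yielding successes $y$. Stage 2 takes $2b+y_i$ observations on arm $i$. Then $S^2$ contains

$$K=\{(m,s):\ 3b\le m_i\le4b,\quad b\le s_i\le2b\text{ for all }i\}.$$

To reach $(m,s)\in K$, take $y_i=m_i-3b$, followed by $s_i-y_i$ further successes.

For $k=3$, let $Q=\{2\}\times K$, with independent uniform targets from

$$\{N:\ |N|=n,\quad 6b<N_i\le7b\text{ for }i<a\}.$$

All other states finish the experiment on arm 1. Here $N_a>6b$ as well, so every allocation in $Q$ has coordinates at least $b$. We have $|Q|=(b+1)^{2a}$ and $H=b^{a-1}$. Part 1 of Theorem 2.2 gives the stated bound.

For $k\ge4$ we need $\Omega(k)$ expensive stages, although a single history can contain only a bounded number of stages of length $\Omega(n)$. We therefore let different histories take their long stage at different times.

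For $2\le j\le k-2$, put

$$K_j=\{(m+(j-2)e_1,\ s):(m,s)\in K\},\qquad Q_j=\{(m,s)\in K_j:s_1\text{ is odd}\}.$$

At the end of stage $j$, members of $Q_j$ receive independent uniform targets from $\{6b+1,\dots,7b\}^a$. Every other state takes one observation on arm 1. The last stage puts all remaining observations on arm 1. It is nonempty, since no earlier level exceeds $7ab+k<n$.

We claim that $K_j\subseteq S^j$ for every draw. This holds for $j=2$. Let $(m+e_1,s)\in K_{j+1}$. If $s_1$ is even, this state is reached by a failure from $(m,s)\in K_j\setminus Q_j$. If $s_1$ is odd, then $s_1-1\ge b$ because $b$ is even, and it is reached by a success from $(m,s-e_1)\in K_j\setminus Q_j$. The claim follows by induction.

Every state in $Q$ has $m_i\le5b$ for all $i$, while every target of a member of $Q$ has $N_i>6b$. So $Q$ is a test set, and its allocations have coordinates at least $b$. Finally,

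$$|Q|=(k-3)\,\frac b2\,(b+1)^{2a-1}=\Omega(kn^{2a}),\qquad H=b^a.$$

Part 1 of Theorem 2.2 completes the proof. □

## 5 Extensions

### 5.1 More Than Two Outcomes

Arms with three outcomes arise, for example, when a Bernoulli response may be missing [4]. For arms with $q$ outcomes, let $s_i$ be the vector of counts of outcomes $1,\dots,q-1$, and allow $q$ values of $\omega(i,l)$ in (1).

**Theorem 5.1** *Fix $a,q\ge2$, and let $4\le k\le n/(20a(q-1))$. For deterministic procedures with $a$ arms, $q$ outcomes per arm and arbitrary stage sizes, the worst-case cost is $O(f)$ and $\Omega(f/\log^{a-1}n)$, where*

$$f=k\,n^{a(q+1-1/q)}.$$

**Proof:** Put $c=q-1$. Run the algorithm of Theorem 4.1 with multinomial coefficients in the private step and $q$ branches in the shared step. These steps take $O(n^{qa}B^{c(a-1)})$ and $O(n^{qa+a}/B^{a-1})$ time per stage. Choose $B=\lceil n^{a/(q(a-1))}\rceil$.

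For the lower bound, draw each arm's outcome probabilities uniformly from the simplex. By the Dirichlet integral, the count vector of $r$ trials is uniform over its $\binom{r+c}{c}$ possible values. Thus (3) holds with

$$V(r)=\prod_i\binom{r_i+c}{c}.$$

The proof of Theorem 2.1 holds with success counts replaced by count vectors. There are still polynomially many links, and $|d|\le V(d)$, so (4)–(6) also hold.

Use the construction for $k\ge4$ with $b=2\lfloor n/(20ac)\rfloor$. Let $y_i$ and the parity test refer to outcome 1. Add $2(c-1)b$ to each second-stage allocation, to the range of each $m_i$ in $K$, and to each target coordinate. In $K$, require all $ca$ outcome counts to lie in $[b,2b]$. These states are reachable, using only outcomes 0 and 1 in stage 1, because stage 2 now takes at least $2cb$ observations per arm. The same induction gives a test set with $|Q|=\Omega(kn^{qa})$ and $H=b^a$.

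Take $T=b^{ac/q}$ and $G=\min(V,T)-1$. Since $\binom{r+c}{c}\ge(r+1)^c/c!$, every allocation in $Q$ has potential $T-1$ for large $n$. The same inequality shows that $V(r)<T$ implies $\prod_i(r_i+1)=O(T^{1/c})$. Counting lines as in Theorem 2.2 gives

$$\Gamma=O(T^{1+1/c}\log^{a-2}n)=O(H\log^{a-2}n).$$

By (4) with $\theta=1$, (6), and a union bound, some draw has all loads $O(\log^{a-2}n+\log n)$. Theorem 2.1 gives cost $\Omega(|Q|\,T/\log^{a-1}n)$, as required. □

For two arms with three outcomes, the exponent is $22/3$.

### 5.2 Computations with Cancellation

The lower bounds cannot all be extended to unrestricted algorithms. Numerical path counts satisfy convolution identities that a path circuit cannot use. Combining these with rounding improves the exponent in Theorem 5.1 of [6] when $k$ is bounded.

**Theorem 5.2** *For a deterministic $k$-stage procedure with two Bernoulli arms and fixed stage sizes, all terminal path counts can be computed in $O(k^{1/3}n^{11/3}\log n)$ exact complex arithmetic operations, with roots of unity available as constants.*

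**Proof:** For a stage of length $L$, take $B=\lceil L^{1/3}\rceil$. Perform the private step of Figure 1 with $\delta=(t_1\bmod B,\ t_2\bmod B)$. Over all targets this takes $O(n^3B^2)$ operations.

Both pending counts are now multiples of $B$, and their sum lies in $(L-2B,L]$. Each of the $O(n)$ targets therefore has $O(L/B)$ pending vectors. For each such vector $t$, convolve $P'(t,\cdot)$ with the array $\binom{t_1}{y_1}\binom{t_2}{y_2}$ and add the result to the counts for that target. A two-dimensional fast Fourier transform [3] does this in $O(n^2\log n)$ operations.

The stage thus takes $O(n^3L^{2/3}\log n)$ operations. By concavity, the stage lengths satisfy $\sum_jL_j^{2/3}\le k^{1/3}n^{2/3}$. □

This is a statement about exact arithmetic. Path counts span an exponential range, and a floating-point transform need not preserve the relative accuracy of the small ones.

## 6 Final Remarks

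For two arms, no change of intermediate states or order of evaluation improves the worst-case bounds of [6] for fixed stage sizes, or for four or more arbitrary stages, by more than a constant factor. This holds for $k\le n/40$, as long as the computation remains a path circuit. For three arbitrary stages the best exponent is $9/2$, and it is attained by dividing the observations on a single arm between private and shared work.

The lower bounds concern initialization, or a single evaluation, in the worst case. A procedure whose allocations vary smoothly with the state may be much easier than the scattered procedures of Section 4. On the other hand, the two-stage example of Section 3 simply shifts observations toward the arms with more successes.

Two questions remain open. One is the exact power of $\log n$ for three or more arms. The other is whether cancellation lowers the exponents $9/2$ and $5$ for exact path counting with arbitrary stage sizes.
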